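\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Aw}{\mathcal{A}}
\newcommand{\Bw}{\mathcal{B}}
\newcommand{\II}[1]{\mathbb{I}\{#1\}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}

\title{First-order regret bounds for partial monitoring:\\ a classification of all finite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
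\maketitle

\begin{abstract}
We determine how the minimax regret of a finite adversarial partial-monitoring game depends jointly on the horizon $T$ and on a bound $L$ on the total loss of the best action. Up to game-dependent constants and one factor of $\log T$, it always equals $T^\alpha+\rho(T,L)$. Here $\rho$ is one of nine explicit functions, selected by a linear-algebraic test, and $\alpha$ is a rational number. The test tells exactly which games admit regret of order $\sqrt{L}$, and in those games the learner does not need to know $L$. While the worst-case theory has only four rates, infinitely many exponents $\alpha$ occur, and we characterize them all. Those above $1/2$ are $1,\frac23,\frac47,\frac8{15},\dots$, and every rational number in $[0,\frac25]$ is the exponent of some game.
\end{abstract}

\noindent\textbf{Keywords:} online learning, partial monitoring, improvements for small losses, first-order bounds, minimax rates

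\section{Introduction}
A radio has to transmit on one of three channels in every time slot, and it suffers a unit loss whenever the chosen channel is busy. It cannot listen to the channel it is using, so its sensing antenna is tuned to the next one: using channel 1 reveals the state of channel 2, using 2 reveals 3, and using 3 reveals 1. Against arbitrary traffic, the best guarantee on its excess loss over the best channel in $T$ slots is of order $T^{2/3}$ \citep{ACDK15}. Now suppose that some channel is known to be busy at most $L$ times. If the radio could sense its own channel, the guarantee would drop to order $\sqrt{L}$. We will see that the answer for our radio is $T^{1/3}+\min\{L,(LT)^{1/3}\}$, up to a logarithmic factor.

This problem is an instance of \emph{partial monitoring} \citep{Rus99,PS01}, the general model of online learning with limited feedback. A finite game has $k$ actions and $n$ outcomes. Each action $a$ has a known loss vector $\bl_a\in[0,1]^n$ and a known feedback function $\Phi(a,\cdot)$ on the outcomes. An oblivious \emph{environment} fixes a sequence of outcomes $J_1,\dots,J_N$ of length $0\le N\le T$. In round $t$, the \emph{learner} picks a possibly random action $A_t$, suffers the loss $\ell_{A_t,J_t}$, and observes only $\Phi(A_t,J_t)$. Its \emph{regret} is
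\[
 R=\sum_{t=1}^N \ell_{A_t,J_t}-L^*,\qquad\text{where}\quad L^*=\min_a\sum_{t=1}^N\ell_{a,J_t}.
\]
We study the minimax regret under a loss budget,
\[
 R^*(T,L)=\inf_{\text{learners}}\ \max\bigl\{\E[R] : N\le T,\ L^*\le L\bigr\},
\]
where the learner knows $T$ and $L$ but not $N$.\footnote{Allowing $N<T$ makes $R^*$ monotone in both arguments. It changes nothing if every action has zero loss on some outcome, since a short sequence can then be padded with an outcome that costs the best action nothing.} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the game. We write $\wedge$ and $\vee$ for minimum and maximum.

The worst case $L=T$ is the subject of the classification theorem of \citet{BFPRS14}, completed by \citet{LS19a}. It states that the minimax regret of every finite game is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, and it gives a linear-algebraic test that tells these classes apart.

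Guarantees that scale with $L^*$ in place of $T$ are called \emph{first-order} bounds, and under partial information they have been developed one feedback model at a time. \citet{AAGO06} treated multi-armed bandits, for which \citet{GL16} gave lower bounds and \citet{Zha26} minimax-optimal upper bounds. \citet{Neu15} proved the first such bound for combinatorial semi-bandits, later improved by \citet{WL18} and \citet{BS20}. There are now also results for contextual bandits \citep{ABL18,FK21}, linear bandits \citep{IHSY20} and feedback graphs \citep{LST18,LLZ20,ZZLM26}. In other models the horizon does not go away. It remains in the small-loss bounds for label-efficient prediction \citep{CLS05}, and apple tasting with side information can force $\sqrt T$ mistakes even when $L^*=0$ \citep{HLL00,RSRT24}. \citet{LLZ20} also prove an impossibility result for weakly observable graphs.

These results leave open the general question behind them: which kinds of feedback permit an improvement for small losses, and how large can the improvement be? In this paper, we answer it for every finite game. We show that
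\begin{equation}\label{eq:main}
 T^\alpha+\rho(T,L)\ \lesssim\ 1+R^*(T,L)\ \lesssim\ \bigl(T^\alpha+\rho(T,L)\bigr)\log(2T)
 \qquad\text{for all }0\le L\le T,
\end{equation}
where $\alpha\in[0,1]$ is rational and $\rho$ is one of the nine functions
\begin{equation}\label{eq:nine}
\begin{gathered}
 0;\qquad \sqrt L,\quad L^{2/3}\wedge\sqrt T,\quad L\wedge\sqrt T;\\
 L^{2/3},\quad L^{2/3}\vee(L\wedge\sqrt T),\quad L\wedge(LT)^{1/3},\quad L\wedge T^{2/3};\qquad L.
\end{gathered}
\end{equation}
The semicolons separate the four classical classes, which are recovered at $L=T$. We characterize the games with $\rho\le\sqrt L$ by a strengthening of local observability, and show that in these games a single learner achieves regret of order $\sqrt{L^*\log T}+\log T$ without knowing $L^*$. The exponent $\alpha$ describes the \emph{realizable} case $L=0$, and it has no finite classification. Its nonzero values are exactly the numbers $2/(2+\tau)$, where $\tau$ is the largest expected absorption time in some finite Markov chain driven by a fair coin.

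Our results concern rates in $T$ and $L$ for a fixed game. They do not improve the dependence on the problem size in any of the special cases above. Also, our upper bounds are proved through the minimax theorem, and we make no claim of computational efficiency.

\section{From zero-order to first-order rates: Comparing cost with information}\label{sec:idea}
Our analysis reduces the repeated game to a static problem. A \emph{scenario} is a vector $\bx\in\real_+^n$, to be read as the number of times that each outcome occurs. Its optimal loss and the gap of action $c$ are
\[
 \ell^*(\bx)=\min_a\bl_a^\top\bx\qquad\text{and}\qquad g_c(\bx)=\bl_c^\top\bx-\ell^*(\bx).
\]
A \emph{signal} of action $c$ is the indicator vector $\bs\in\{0,1\}^n$ of a nonempty level set of $\Phi(c,\cdot)$, and $\Sw_c$ is the set of signals of $c$. A \emph{family} $X$ is a finite tuple of scenarios with a common mass $|X|=\one^\top\bx$. For a family, we define
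\begin{gather*}
 \Lambda(X)=\max_{\bx\in X}\ell^*(\bx),\qquad G_c(X)=\max_{\bx\in X}g_c(\bx),\\
 H_c(X)=\max_{\bx,\bx'\in X}\ \sum_{\bs\in\Sw_c}\Bigl(\sqrt{\bs^\top\bx}-\sqrt{\bs^\top\bx'}\Bigr)^2 .
\end{gather*}
Thus $G_c$ is the regret risked by playing $c$ throughout, and $H_c$ measures the information that doing so would provide. We call $X$ \emph{$\delta$-hard} if
\[
 G_c(X)\ge\delta\bigl(1+H_c(X)\bigr)\quad\text{for every action }c .
\]
In words, every action risks regret $\delta$, and every unit of information costs at least $\delta$. The \emph{modulus} of the game is
\[
 \Delta(T,L)=\sup\bigl\{\delta\ge0:\text{ some $\delta$-hard family has $|X|\le T$ and $\Lambda(X)\le L$}\bigr\}.
\]

Three simple facts will be used repeatedly. First, $|X|$, $\Lambda$, $G_c$ and $H_c$ are homogeneous of degree one. So if $X$ is $\delta$-hard and $0<\theta\le1$, then $\theta X$ is $\theta\delta$-hard, and lower bounds on $\Delta$ only require $|X|\lesssim T$ and $\Lambda(X)\lesssim L$. Second, families of $k$ scenarios suffice, since we may keep one maximizer of each $g_c$. Third, let
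\[
 V_{\bs}(X)=\max_{\bx\in X}\bs^\top\bx\qquad\text{and}\qquad D_{\bs}(X)=\max_{\bx,\bx'\in X}\bs^\top(\bx-\bx')\le V_{\bs}(X).
\]
Then, with the convention $0/0=0$,
\begin{equation}\label{eq:hell}
 \max_{\bs\in\Sw_c}\frac{D_{\bs}^2}{4V_{\bs}}\le H_c\le\sum_{\bs\in\Sw_c}\frac{D_{\bs}^2}{V_{\bs}} .
\end{equation}

The shape of~\eqref{eq:main} can be guessed from~\eqref{eq:hell}. In a $\delta$-hard family, a difference of size $z$ between scenarios can show up in a signal $\bs$ of action $c$ only if $\delta z^2\lesssim G_cV_{\bs}$. The environment therefore wants to make informative actions costly and informative signals frequent. When $\delta\le L$, the best way to do so is to add the same background to all scenarios: $T$ outcomes that cost the candidate best actions nothing, and $L$ others. This gives the few rates in~\eqref{eq:nine}.

When $\delta>L$, the background may have to differ between scenarios in order to respect the budget, and then it has to be hidden in turn. In the radio example, let channel 3 be always busy. In one scenario, channel 1 is never busy and channel 2 is busy $\delta$ times. Action 1 would notice this, so it has to be costly: in the other scenario, channel 2 is never busy and channel 1 is busy $\delta^2$ times. Action 3 would notice \emph{that}, which requires $\delta^3\lesssim T$. In general, taking logarithms in the inequalities $\delta z^2\lesssim G_cV_{\bs}$ produces averages of two terms, and this is where the fair coin comes from.

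Several ingredients of this approach have precedents. The modulus is a relative of the Hellinger modulus of \citet{DL91}, the information ratio of \citet{RVR14}, and the decision-estimation coefficient as used by \citet{FRSS22}. The closest work is that of \citet{Lat22}, who shows that a generalized information ratio determines the worst-case regret of games with finitely many actions up to subpolynomial factors. He also finds a finite game with rate $T^{4/7}$ for the weaker notion of regret of \citet{Rus99}. That work involves no loss budget. The correspondence between inequalities of the form $z^2\le z'z''$ and stochastic games is known from tropical geometry \citep{AGS18}.

\section{The strategy: Playing against all plausible scenarios}\label{sec:alg}
There are finitely many outcome sequences and finitely many deterministic learners. By the minimax theorem, it is therefore enough to bound the expected regret against an arbitrary \emph{known} prior over sequences. This route was taken by \citet{BDKP15} and \citet{LS19b}, and for first-order bounds by \citet{BS20}, who also use logarithmic potentials and thresholds on the posterior.

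Fix a prior and a deterministic learner. Let $\F_{t-1}$ be generated by the feedback received before round $t$ and by the events $\{N\ge t'\}$, $t'\le t$. The learner has this information whenever it is asked to act in round $t$. Let $A^*$ be the best action in hindsight, with ties broken by a fixed rule.

A \emph{label} $Y$ is a function of the sequence that determines $A^*$. Suppose that it takes at most $m$ values, and set $\eta=1/(mT)$. Write $p_t(y)=\Pp[Y=y\mid\F_{t-1}]$, and call $y$ \emph{plausible} in round $t$ if $p_t(y)\ge\eta$. On $\{N\ge t\}$, let $\bx_{t,y}$ be the conditional distribution of $J_t$ given $\F_{t-1}$ and $Y=y$. Let $X_t$ be the nonempty family of all $\bx_{t,y}$ with $y$ plausible. The implausible values have total probability at most $1/T$, so
\begin{equation}\label{eq:inst}
 \E\bigl[\ell_{A_t,J_t}-\ell_{A^*,J_t}\bigm|\F_{t-1}\bigr]\le G_{A_t}(X_t)+\frac1T\qquad\text{on }\{N\ge t\}.
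\end{equation}
Our strategy is shown as Algorithm~\ref{alg}. It treats all plausible scenarios equally, whatever their posterior probabilities, which is what allows its regret to be compared with the modulus.

\begin{algorithm}[h]
\textbf{Parameters:} horizon $T$, budget $L>0$, a prior over sequences with $N\le T$ and $L^*\le L$.\\
\textbf{Initialization:} $Y=A^*$ and $m=k$.\\
\textbf{For $t=1,2,\dots,N$:}
\begin{enumerate}
 \item Form the family $X_t$ of plausible scenarios.
 \item Play an action $A_t$ that minimizes $G_c(X_t)-\Delta(T,L)\,H_c(X_t)$ over $c$.
 \item Observe $\Phi(A_t,J_t)$ and update the posterior.
\end{enumerate}
\caption{Playing against all plausible scenarios}\label{alg}
\end{algorithm}

\subsection{Some properties of the plausible scenarios}
The next two lemmas hold for every deterministic learner and every label. The first one limits how long plausible scenarios can remain distinguishable.
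\begin{lemma}\label{lem:info}
For every $t_0\ge1$, we have $\E\bigl[\sum_{t=t_0}^N H_{A_t}(X_t)\bigm|\F_{t_0-1}\bigr]\le32m\log(1+mT)$.
\end{lemma}
\begin{proof}
Each $\log(p_t(y)+\eta)$ is a supermartingale with values in an interval of length $\log(1+1/\eta)$. Condition on $\F_{t-1}$ and $N\ge t$. Let $P$ be the distribution of the next observation, and let $P_y$ be its distribution given a plausible value $y$. Put $\theta=p_t(y)/(p_t(y)+\eta)\ge1/2$ and $Q=\theta P_y+(1-\theta)P$.

By Bayes' rule, observing $\sigma$ multiplies $p_t(y)+\eta$ by $Q(\sigma)/P(\sigma)$. Learning in addition whether $N\ge t+1$ can only decrease the expected logarithm. Hence $\log(p_t(y)+\eta)$ decreases in expectation by at least
\[
 \mathrm{KL}(P\|Q)\ge\bigl\|\sqrt P-\sqrt Q\bigr\|_2^2\ge\tfrac1{16}\bigl\|\sqrt P-\sqrt{P_y}\bigr\|_2^2 .
\]
The last step uses $|\sqrt Q-\sqrt P|=\theta|P_y-P|/(\sqrt Q+\sqrt P)$ and $\sqrt Q\le\sqrt{P_y}+\sqrt P$. By the triangle inequality, $H_{A_t}(X_t)\le2\sum_y\|\sqrt P-\sqrt{P_y}\|_2^2$, where the sum runs over plausible $y$. Summing over $t$ proves the claim.
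\end{proof}

The second lemma shows that even a barely plausible scenario cannot spend much more than its budget.
\begin{lemma}\label{lem:budget}
Suppose that the total loss of action $a$ is at most $L>0$ whenever $Y=y$. Then
\[
 \E\Bigl[\sum_{t=1}^N\II{p_t(y)\ge\eta}\,\ell^*(\bx_{t,y})\Bigr]\le3L\log(1+2mT).
\]
\end{lemma}
\begin{proof}
Let $W_t=\E\bigl[\II{Y=y}\bigl(1+\frac1L\sum_{t'=t}^N\ell_{a,J_{t'}}\bigr)\bigm|\F_{t-1}\bigr]$, so that $0\le W_t\le2p_t(y)$. On $\{N\ge t\}$, we have $\E[W_{t+1}\mid\F_{t-1}]=W_t-p_t(y)\bl_a^\top\bx_{t,y}/L$. By concavity, $\log(W_t+\eta)$ is a supermartingale, and when $y$ is plausible its expected decrease is at least
\[
 \frac{p_t(y)\,\bl_a^\top\bx_{t,y}}{L(W_t+\eta)}\ge\frac{\ell^*(\bx_{t,y})}{3L}.
\]
Its values lie in an interval of length $\log(1+2/\eta)$, which gives the claim.
\end{proof}

\section{Regret bounds}\label{sec:main}
We first show that the modulus determines the minimax regret.
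\begin{theorem}\label{thm:modulus}
For all integers $T\ge1$ and all $L\ge2$,
\[
 \frac{\Delta(T,L)}{32k^4}\le R^*(T,L)\le1+36k\log(1+2kT)\,\Delta(T,L).
\]
The lower bound also holds for $L=0$.
\end{theorem}
\begin{proof}
For the upper bound, run Algorithm~\ref{alg} and let $\mu_t=1/T+\Lambda(X_t)/L$. The family $X_t/\mu_t$ has mass at most $T$ and satisfies $\Lambda\le L$. By homogeneity and the definition of the modulus,
\[
 G_{A_t}(X_t)\le\Delta(T,L)\bigl(H_{A_t}(X_t)+\mu_t\bigr).
\]
Insert this into~\eqref{eq:inst}, sum over $t$, and apply Lemma~\ref{lem:info} and, for each of the $k$ values of $Y$, Lemma~\ref{lem:budget}. The minimax theorem then gives the bound.

For the lower bound, take a $\delta$-hard family $(\bx_1,\dots,\bx_k)$ with $\delta>0$, mass $M\le T$ and $\Lambda\le L$. Let $\by_i=\bx_i/M$, let $a_i$ be optimal for $\by_i$, and evaluate $G_c$ and $H_c$ on $(\by_1,\dots,\by_k)$. Then $G_c\ge\delta(1/M+H_c)$ for every $c$. Put $\eps=1/(16k^2)$.

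Run any learner on $T$ independent outcomes drawn from $\by_i$. Let $S$ be the first round with $\sum_{t\le S}G_{A_t}\ge\eps\delta$. Then
\[
 S\le\lceil\eps M\rceil\le T\qquad\text{and}\qquad\sum_{t<S}H_{A_t}<\eps .
\]
Let $P_i$ be the law of the transcript $\omega$ that consists of the first $S$ actions and the first $S-1$ observations. Write $\beta_c=\sum_{\bs\in\Sw_c}\sqrt{\bs^\top\by_1\cdot\bs^\top\by_i}\ge1-H_c/2$. Then
\[
 \sqrt{P_1(\omega)P_i(\omega)}=Q(\omega)\prod_{t<S}\beta_{A_t},
\]
where $Q$ is the law of the transcript when action $c$ yields $\bs$ with probability $\sqrt{\bs^\top\by_1\cdot\bs^\top\by_i}/\beta_c$. So $\sum_\omega\sqrt{P_1(\omega)P_i(\omega)}\ge1-\eps/2$, and the total variation distance between $P_1$ and $P_i$ is at most $\sqrt\eps$.

The events $E_i=\{\sum_{t\le S}g_{A_t}(\by_i)\ge\eps\delta/k\}$ cover all transcripts. Hence some $i$ has $P_1(E_i)\ge1/k$, and therefore $P_i(E_i)\ge3/(4k)$. Let the environment draw from this $\by_i$, and let it stop after round $T$ or as soon as the total loss of $a_i$ exceeds $L/2$. Then $L^*\le L$, because either $L\ge2$, or $L=0$ and $a_i$ suffers no loss.

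The expected loss of $a_i$ in the first $\lceil\eps M\rceil-1$ rounds is at most $\eps L$. By Markov's inequality, $\Pp[N<S]\le2\eps\le1/(4k)$. Since $\{N\ge t\}$ depends only on earlier outcomes and gaps are nonnegative,
\[
 \E[R]\ge\E\sum_{t=1}^Ng_{A_t}(\by_i)\ge\frac{\eps\delta}{k}\cdot\frac1{2k}=\frac{\delta}{32k^4}.\qedhere
\]
\end{proof}

To evaluate the modulus, we need the cell decomposition of \citet{BFPRS14}. The \emph{cell} of action $a$ is $C_a=\{\bx\in\real_+^n:g_a(\bx)=0\}$. Actions $a$ and $b$ are \emph{neighbors} if $C_a$ and $C_b$ have dimension $n$ and $C_a\cap C_b$ has dimension $n-1$. Relative to a pair of neighbors, we use the following terms.
\begin{itemize}
 \item An outcome is \emph{idle} if both $a$ and $b$ have zero loss on it.
 \item An action is \emph{tied} if its loss vector is a convex combination of $\bl_a$ and $\bl_b$. It is \emph{expensive} if it has positive loss on some idle outcome. All other actions are \emph{cheap}.
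 \item A signal is \emph{common} if some idle outcome produces it, and \emph{rare} otherwise.
\end{itemize}
For $1\le L\le T$, each signal of each action receives a \emph{price}:
\[
\begin{array}{l|cc}
 &\text{rare signal}&\text{common signal}\\\hline
 \text{tied action}&L^{1/2}&T^{1/2}\\
 \text{cheap action}&L^{2/3}&(LT)^{1/3}\\
 \text{expensive action}&(LT)^{1/3}&T^{2/3}
\end{array}
\]
A set $E$ of signals \emph{estimates} the pair if $\bl_a-\bl_b$ lies in the span of $E$ and $\one$. The empty set never does, because $\bl_a-\bl_b$ has entries of both signs. We define
\[
 \rho_{ab}(T,L)=L\wedge\min_{E\text{ estimates }(a,b)}\ \max_{\bs\in E}\ \mathrm{price}(\bs),
 \qquad \rho(T,L)=\max_{a,b\text{ neighbors}}\rho_{ab}(T,L).
\]
Here $\rho_{ab}=L$ if no set estimates the pair, and $\rho=0$ if there are no neighbors. After capping at $L$, the prices are ordered as
\[
 \sqrt L\ \le\ L^{2/3},\ L\wedge\sqrt T\ \le\ L\wedge(LT)^{1/3}\ \le\ L\wedge T^{2/3}\ \le\ L,
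\]
with one incomparable pair. Since $\rho$ is a fixed combination of these by minima and maxima, it is one of the functions in~\eqref{eq:nine}. We extend it to $L<1$ by the same formula.

A \emph{coin chain} is a finite Markov chain in which each state is either terminal or moves to one of two successors, possibly equal, by the toss of a fair coin. We require that a terminal state can be reached from every state. The expected numbers of steps to termination are the unique solution of
\begin{equation}\label{eq:chain}
 h_r=0\ \text{ if $r$ is terminal},\qquad h_r=1+\tfrac12h_{r'}+\tfrac12h_{r''}\ \text{ if $r$ has successors $r',r''$}.
\end{equation}
The \emph{depth} of the chain is $\max_rh_r$. Let
\[
 \Aw=\{0\}\cup\Bigl\{\frac2{2+\tau}:\tau\text{ is the depth of a coin chain}\Bigr\}.
\]
The following is our key theorem.
\begin{theorem}\label{thm:key}
For every finite game there is an exponent $\alpha\in\Aw$ such that, for all $T\ge1$,
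\begin{itemize}
 \item[(a)] $\Delta(T,L)\wedge L\asymp\rho(T,L)$ for all $1\le L\le T$;
 \item[(b)] $1+\Delta(T,0)\gtrsim T^\alpha$, and $\Delta(T,L)\lesssim T^\alpha+L$ for all $L\ge0$.
\end{itemize}
\end{theorem}
We prove it in Section~\ref{sec:analysis}. The classification follows at once.
\begin{corollary}\label{cor:class}
Every finite game satisfies~\eqref{eq:main}. Moreover, $\alpha=0$ whenever $\rho\le L^{2/3}$.
\end{corollary}
\begin{proof}
Let $L\ge2$. Theorem~\ref{thm:key} and monotonicity give $1+\Delta(T,L)\gtrsim T^\alpha+\rho$. Conversely, if $L\le T^\alpha$, then $\Delta\lesssim T^\alpha$ by (b). Otherwise $\Delta\lesssim L$, and so $\Delta\lesssim\Delta\wedge L\lesssim\rho$. Theorem~\ref{thm:modulus} now yields~\eqref{eq:main}. For $L<2$, we have $\rho\le2$, and the claim follows from $R^*(T,0)\le R^*(T,L)\le R^*(T,2)$ and (b). Finally, (a) and (b) at $L=T^\alpha$ give $T^\alpha\lesssim1+\rho(T,T^\alpha)$, which forces $\alpha=0$ if $\rho\le L^{2/3}$.
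\end{proof}

Neither the list of functions nor the list of exponents can be shortened, as we prove in the Appendix.
\begin{theorem}\label{thm:occur}
Each function in~\eqref{eq:nine} occurs in a game with $\alpha=0$, and each element of $\Aw$ is the exponent of a game. The set $\Aw$ consists of rational numbers, contains all rationals in $[0,2/5]$, and satisfies
\[
 \Aw\cap[\tfrac12,1]=\bigl\{\tfrac12\bigr\}\cup\Bigl\{\frac1{2-2^{-j}}:j=0,1,2,\dots\Bigr\}.
\]
\end{theorem}

So far the learner has known the budget. The usual doubling trick is not available, because the learner may never see its losses. Nevertheless, prior knowledge is not needed in any game that admits the rate $\sqrt L$. Call a game \emph{first-order observable} if every pair of neighbors is estimated by the rare signals of its tied actions. Dropping the word ``rare'' gives the classical condition of local observability.
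\begin{theorem}\label{thm:adaptive}
If a game is first-order observable, then a learner that knows only $T$ can guarantee
\[
 \E[R]\lesssim\sqrt{L^*\log(2T)}+\log(2T)
\]
on every sequence of length at most $T$. Otherwise, $1+R^*(T,L)\gtrsim L^{2/3}$ for all $L\le T^{3/4}$.
\end{theorem}
\begin{proof}
If the condition fails, then $\rho\ge L^{2/3}\wedge\sqrt T$, and Corollary~\ref{cor:class} applies. Suppose that it holds, and put $\lambda=\log(1+2kT)$. We show that against every prior, some learner achieves $\E[R]\le C(\lambda+\E\sqrt{\lambda L^*})$, where $C$ depends only on the game. The minimax theorem for the payoff $R-C\sqrt{\lambda L^*}$ then gives the result.

The learner works in phases $j=0,1,\dots$ with budgets $L_j=2^j\lambda$. At the start of each round, it increases $j$ until $\Pp[L^*\le L_j\mid\F_{t-1}]\ge1/2$. In phase $j$, it uses the label $Y=(A^*,\II{L^*\le L_j})$ with $m=2k$. Some value $(a,1)$ has posterior probability at least $1/(2k)$ and is thus plausible. Let $\bx_t\in X_t$ be its scenario. By Lemma~\ref{lem:onestep} below and the inequality $\sqrt{uv}\le2^{j/2}u+2^{-j/2}v$, the learner can pick $A_t$ with
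\[
 G_{A_t}(X_t)\lesssim2^{j/2}H_{A_t}(X_t)+2^{-j/2}\ell^*(\bx_t).
\]

Condition on the history at the start of phase $j$. By Lemma~\ref{lem:info}, the expected sum of $H_{A_t}(X_t)$ over the phase is at most $64k\lambda$. The expected sum of $\ell^*(\bx_t)$ is at most $2kL_j$, since
\[
 \ell^*(\bx_t)\le2k\,\E\bigl[\II{L^*\le L_j}\,\ell_{A^*,J_t}\bigm|\F_{t-1}\bigr].
\]
So the expected sum of $G_{A_t}(X_t)$ over the phase is $\lesssim2^{j/2}\lambda$.

Phase $j\ge1$ is reached only if the martingale $\Pp[L^*>L_{j-1}\mid\F_{t-1}]$ exceeds $1/2$. By Doob's maximal inequality, this has probability at most $2\Pp[L^*>L_{j-1}]$. With~\eqref{eq:inst}, we obtain
\[
 \E[R]\lesssim\lambda+\lambda\sum_{j\ge1}2^{j/2}\,\Pp\bigl[L^*>2^{j-1}\lambda\bigr]\lesssim\lambda+\E\sqrt{\lambda L^*}.\qedhere
\]
\end{proof}

The test is easy to apply. Suppose that every action reveals its own loss, as under bandit and semi-bandit feedback. Then $\bl_a$ is a combination of those signals of $a$ on which its loss is positive. These signals are rare for every pair containing $a$, so the game is first-order observable.

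Suppose instead that no pair of neighbors has an idle outcome. Then the only prices are $\sqrt L$ and $L^{2/3}$, and the worst-case rates $\sqrt T$ and $T^{2/3}$ become $\sqrt L$ and $L^{2/3}$. An example with rate $L^{2/3}$ is the dynamic-pricing game of \citet{BFPRS14}, in which each valuation gives zero loss to just one price.

Our last example contains the radio problem. In the game defined by a directed \emph{feedback graph}, the outcomes are the vectors in $\{0,1\}^k$ listing the losses of all actions, and each action reveals the losses of its out-neighbors. The graph is \emph{weakly observable} if every vertex has an in-neighbor, but some vertex without a self-loop is not an out-neighbor of every other vertex \citep{ACDK15}. The following corollary is proved in the Appendix.
\begin{corollary}\label{cor:graph}
Every weakly observable graph has $\rho=L\wedge(LT)^{1/3}$. Its exponent is $1/2$ if two loopless vertices have no edge between them. Failing that, it is $1/3$ if two loopless vertices are joined in only one direction, and $0$ otherwise.
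\end{corollary}

\section{The proof of Theorem~\ref{thm:key}}\label{sec:analysis}
We begin with part (a). The first lemma shows that the difficulty of any family is visible in a single pair of neighbors.
\begin{lemma}\label{lem:pair}
Let $X$ be a family with $G_c(X)>0$ for all $c$. Then there are neighbors $a,b$ and a number $z>0$ such that
\begin{itemize}
 \item[(i)] $G_c(X)\le kz$ for every tied action $c$;
 \item[(ii)] every $\bx\in X$ puts mass $\lesssim z+\ell^*(\bx)$ on the outcomes that are not idle;
 \item[(iii)] every set that estimates the pair contains a signal with $D_{\bs}(X)\gtrsim z$.
\end{itemize}
\end{lemma}
\begin{proof}
The cells of dimension $n$ cover $\real^n_+$, because they are closed and the other cells are nowhere dense. Let $K$ be the convex hull of $X$, and let $\Bw$ contain one action for each distinct $n$-dimensional cell that meets $K$. By assumption, $|\Bw|\ge2$.

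The neighbor graph on $\Bw$ is connected, by the following standard argument. Take an open convex neighborhood of $K$ that meets no further $n$-dimensional cell, and intersect it with the open orthant. This set meets the interior of each cell in $\Bw$. Removing the intersections of non-neighboring cells leaves it connected, since these have codimension at least two. What remains is covered by the closed cells in $\Bw$, and only neighbors intersect in it.

Let $z$ be the maximum of $|(\bl_a-\bl_b)^\top(\bx-\bx')|$ over $\bx,\bx'\in X$ and neighbors $a,b\in\Bw$, and fix a maximizing pair $a,b$. By connectivity, $(\bl_e-\bl_f)^\top\bx$ varies by at most $kz$ on $K$ for all $e,f\in\Bw$. Given $e\in\Bw$ and $\bx\in X$, choose $f\in\Bw$ optimal at $\bx$. Then $\bl_e-\bl_f$ is nonpositive on the nonempty set $K\cap C_e$, so $g_e(\bx)\le kz$. This shows that $z>0$, and it proves (i) for $a$ and $b$, and hence for all tied actions.

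Claim (ii) follows from $(\bl_a+\bl_b)^\top\bx\le2\ell^*(\bx)+2kz$. For (iii), write $\bl_a-\bl_b$ as a combination of $\one$ and the signals in the set. There are finitely many such sets, so the coefficients can be taken bounded. Now multiply by the maximizing difference $\bx-\bx'$, which is orthogonal to $\one$.
\end{proof}

A first consequence is the inequality used in Theorem~\ref{thm:adaptive}.
\begin{lemma}\label{lem:onestep}
In a first-order observable game, for every family $X$ and every $\bx\in X$, some action $c$ satisfies $G_c(X)\lesssim H_c(X)+\sqrt{H_c(X)\,\ell^*(\bx)}$.
\end{lemma}
\begin{proof}
We may assume that all $G_c$ are positive. Lemma~\ref{lem:pair} gives a tied action $c$ and a rare signal $\bs\in\Sw_c$ with $G_c\le kz$, $D_{\bs}\gtrsim z$ and $\bs^\top\bx\lesssim z+\ell^*(\bx)$. Since $V_{\bs}\le D_{\bs}+\bs^\top\bx$, inequality~\eqref{eq:hell} yields $H_c\gtrsim z^2/(z+\ell^*(\bx))$. Solving for $z$ proves the claim.
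\end{proof}

\begin{lemma}\label{lem:local}
For all $1\le L\le T$, we have $\Delta(T,L)\wedge L\asymp\rho(T,L)$.
\end{lemma}
\begin{proof}
Throughout, let $\nu=L$ for a rare signal and $\nu=T$ for a common one.

\emph{Upper bound.} Let $X$ be $\delta$-hard with $0<\delta\le L$, $|X|\le T$ and $\Lambda(X)\le L$. Take $a,b,z$ from Lemma~\ref{lem:pair}, so that $z\ge\delta/k$. We show that $\delta\lesssim\rho_{ab}$, which is clear if $\rho_{ab}=L$. Otherwise, some signal $\bs$ of some action $c$ has price at most $\rho_{ab}$ and $D_{\bs}\gtrsim z$. Let $\gamma$ be $0$, $L$ or $T$ according as $c$ is tied, cheap or expensive. Parts (i) and (ii) of Lemma~\ref{lem:pair} give $G_c\lesssim z+\gamma$ and $V_{\bs}\lesssim z+\nu$. Hence
\[
 \delta\le\frac{G_c}{H_c}\lesssim\frac{(z+\gamma)(z+\nu)}{z^2}\lesssim\Bigl(1+\frac\gamma\delta\Bigr)\frac\nu\delta .
\]
So $\delta\lesssim\sqrt\nu$ if $\gamma=0$, and $\delta\lesssim(\gamma\nu)^{1/3}$ otherwise. In each case, the right-hand side is the price of $\bs$.

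\emph{Lower bound.} Fix neighbors $a,b$, and let $\theta=\rho_{ab}\le L$. We first find a point $\bv\in C_a\cap C_b$ with positive entries at which only tied actions are optimal. The set $C_a\cap C_b$ spans the hyperplane orthogonal to $\bl_a-\bl_b$, which is not a coordinate hyperplane. So a generic point $\bv$ of this set has positive entries, and any action $c$ optimal at $\bv$ satisfies $\bl_c=(1-q)\bl_a+q\bl_b$ for some $q\in\real$. Here $q\in[0,1]$, since otherwise $c$ would beat $a$ in the interior of $C_a$ or $b$ in the interior of $C_b$.

The signals of price less than $\theta$ do not estimate the pair. Hence there is a vector $\bw$, orthogonal to them and to $\one$, with $(\bl_a-\bl_b)^\top\bw=1$. It can be taken from a finite list that depends only on the game. Choose a constant $\eps>0$ such that, for all $|t|\le\eps$, we have $\bv+t\bw\ge\bv/2$ and every action that is not tied has gap at least $\eps$ at $\bv+t\bw$. Let $\bu$ be the indicator of the idle outcomes, and let $X$ consist of the two scenarios
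\[
 \bx_\pm=T\bu+L\bv\pm\eps\theta\bw .
\]
Action $b$ is optimal at $\bx_+$ and action $a$ is optimal at $\bx_-$. Also, $|X|\lesssim T$ and $\Lambda(X)\lesssim L$. A tied action has $g_c(\bx_+)+g_c(\bx_-)=\eps\theta$, a cheap one has $G_c\ge\eps L$, and an expensive one has $G_c\ge T\bl_c^\top\bu$. Thus $G_c\gtrsim\gamma$, where now $\gamma$ is $\theta$, $L$ or $T$ in the three cases.

Every signal has $V_{\bs}\gtrsim\nu$ and $D_{\bs}\lesssim\theta$. If $\bs\in\Sw_c$ has $D_{\bs}>0$, then its price is at least $\theta$, which means that $\theta^3\le\gamma\nu$. By~\eqref{eq:hell} and $\gamma\ge\theta$, we get $1+H_c\lesssim\gamma/\theta$. Therefore $G_c\gtrsim\theta(1+H_c)$ for all $c$, and $\Delta(T,L)\gtrsim\theta$.
\end{proof}

For part (b), we first define the exponent. The families of $k$ scenarios form a polyhedral cone in $\real^{kn}$. Each of the functions $|X|$, $\Lambda$, $G_c$, $D_{\bs}$ and $V_{\bs}$ is obtained from finitely many linear forms by taking maxima and minima. Fixing a weak ordering of all these forms cuts the cone into finitely many closed polyhedral cones, which we call \emph{pieces}. On each piece, all of these functions are linear and nonnegative.

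Consider one piece, with nonzero generators $X^1,\dots,X^q$. Let $F$ be one of our functions. For $z\in\real_+^q$ and $h\in[0,\infty]^q$, write
\[
 z[F]=\max\{z_r:F(X^r)>0\},\qquad h\langle F\rangle=\min\{h_r:F(X^r)>0\},
\]
with $\max\emptyset=0$ and $\min\emptyset=\infty$. Since there is no cancellation,
\begin{equation}\label{eq:trop}
 F\Bigl(\sum_rz_rX^r\Bigr)\asymp z[F].
\end{equation}
Define a map $\Gamma$ on $[0,\infty]^q$ by setting $(\Gamma h)_r=\infty$ if $\Lambda(X^r)>0$, and otherwise
\[
 (\Gamma h)_r=\max\Bigl\{1+\tfrac12h\langle G_c\rangle+\tfrac12h\langle V_{\bs}\rangle\ :\ c\text{ an action},\ \bs\in\Sw_c,\ D_{\bs}(X^r)>0\Bigr\}.
\]
This map is monotone. By the Knaster--Tarski theorem, it has a least fixed point $h^*$, and $h^*\le h$ whenever $\Gamma h\le h$. We set
\[
 \tau=\min_{\text{pieces}}\ \max_c\ h^*\langle G_c\rangle\in[0,\infty]\qquad\text{and}\qquad\alpha=\frac2{2+\tau},
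\]
with $\alpha=0$ if $\tau=\infty$.
\begin{lemma}\label{lem:global}
For all $T\ge1$ and $L\ge0$, we have $1+\Delta(T,0)\gtrsim T^\alpha$ and $\Delta(T,L)\lesssim T^\alpha+L$.
\end{lemma}
\begin{proof}
\emph{Lower bound.} We may assume that $\tau<\infty$. Take a piece that attains $\tau$, and let $\delta=T^\alpha$. Put $z_r=T\delta^{-h^*_r/2}$ if $h_r^*<\infty$, and $z_r=0$ otherwise. Then $z[\Lambda]=0$, and $z[G_c]\ge T\delta^{-\tau/2}=\delta$ for all $c$. The equation $\Gamma h^*=h^*$ gives
\[
 \delta\, z[D_{\bs}]^2\le z[G_c]\,z[V_{\bs}]\qquad\text{for all $c$ and $\bs\in\Sw_c$}.
\]
By~\eqref{eq:trop} and~\eqref{eq:hell}, the family $X=\sum_rz_rX^r$ satisfies $|X|\lesssim T$, $\Lambda(X)=0$ and $G_c\gtrsim\delta(1+H_c)$ for all $c$.

\emph{Upper bound.} Let $X$ be a $\delta$-hard family of $k$ scenarios with $|X|\le T$ and $\Lambda(X)\le L$, and write $X=\sum_rz_rX^r$ in a piece that contains it. By~\eqref{eq:trop} and~\eqref{eq:hell}, there is a constant $C$ such that, with $\delta'=\delta/C$,
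\begin{gather}
 z_r\le CT\ \text{ for all }r,\qquad z[\Lambda]\le CL,\qquad z[G_c]\ge\delta'\ \text{ for all }c,\notag\\
 \delta'z_r^2\le z[G_c]\,z[V_{\bs}]\quad\text{whenever $\bs\in\Sw_c$ and $D_{\bs}(X^r)>0$}.\label{eq:hide}
\end{gather}
If $\delta'\le1\vee CL$, we are done. Otherwise, replace by zero every $z_r$ that is smaller than $\delta'$. This makes $z[\Lambda]=0$ and leaves each $z[G_c]$ unchanged. It also preserves~\eqref{eq:hide}. Indeed, $D_{\bs}(X^r)>0$ implies $V_{\bs}(X^r)>0$, so if $z_r$ survives, then $z[V_{\bs}]\ge z_r\ge\delta'$ is unchanged.

Now define $h\in[0,\infty]^q$ by $z_r=CT(\delta')^{-h_r/2}$. Then $z[\Lambda]=0$ and~\eqref{eq:hide} say that $\Gamma h\le h$, so $h\ge h^*$. Consequently,
\[
 \delta'\le\min_cz[G_c]\le CT(\delta')^{-\tau/2}.
\]
This shows that $\tau<\infty$ and $\delta'\le(CT)^\alpha$.
\end{proof}

\begin{lemma}\label{lem:inA}
If $\tau<\infty$, then $\tau$ is the depth of a coin chain.
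\end{lemma}
\begin{proof}
Take a piece that attains $\tau$. The states are the indices $r$ with $h^*_r\le\tau$, and those with $h^*_r=0$ are terminal. For any other state $r$, there are $c$ and $\bs\in\Sw_c$ with $D_{\bs}(X^r)>0$ and $h_r^*=1+\frac12h^*\langle G_c\rangle+\frac12h^*\langle V_{\bs}\rangle$. Let its successors be indices that attain these two minima. They are states, because $h^*\langle G_c\rangle\le\tau$ and $h^*\langle V_{\bs}\rangle\le h_r^*$. One of them has value at most $h^*_r-1$, so a terminal state can always be reached. Thus we have a coin chain on which $h^*$ solves~\eqref{eq:chain}. Its depth is $\tau$, since $\tau=h^*\langle G_c\rangle$ for some $c$.
\end{proof}
Lemmas~\ref{lem:local}, \ref{lem:global} and~\ref{lem:inA} together prove Theorem~\ref{thm:key}.

\section{Discussion}
\paragraph{Must the budget be known?}
Outside the first-order observable games, it sometimes must, as \citet{LLZ20} show for weakly observable graphs. Here is a small example. Two actions give no feedback and have losses $(0,\frac14,\frac34)$ and $(0,\frac34,\frac14)$, and a third action always loses $1$ and reveals the outcome. This game has $R^*(T,0)=0$ and worst-case rate $T^{2/3}$.

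Suppose that a learner has regret at most $r\ge1$ on $T$ copies of the first outcome, so that it plays the third action at most $r$ times in expectation. Pick one of the other two outcomes at random, and substitute it independently in each round with probability $1/(2r)$. With probability at least $1/2$, the learner never sees it, so its expected regret is at least $T/(16r)$. Hence no learner is near-optimal for all budgets.

\paragraph{Logarithms, constants and computation.}
We do not know the exact power of $\log T$ that belongs in~\eqref{eq:main}. The constants in Theorem~\ref{thm:modulus} depend only on $k$, but those in Theorem~\ref{thm:key} depend on the geometry of the game, and we have not tried to control them. The duality of \citet{LG21} between Bayesian analyses and mirror descent seems the natural tool for turning our strategies into explicit adversarial algorithms. We leave this step, as well as high-probability bounds, for future work.

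\appendix
\section{Some technical proofs}
We prove the three claims of Theorem~\ref{thm:occur} as separate lemmas.
\begin{lemma}
If $\tau$ is the depth of a coin chain, then some game has exponent $2/(2+\tau)$.
\end{lemma}
\begin{proof}
Let $h$ solve~\eqref{eq:chain}, and let $o$ be a state with $h_o=\tau$. Name the successors of each nonterminal state $r$ so that $h_{r''}\le h_r-1$. In particular, $r''\ne r$. The outcomes of the game are the triples $(i,w,\xi)$, where $i$ is a state and $w,\xi\in\{-1,+1\}$. We call $w$ the \emph{sign} of the outcome. The losses are binary, and the actions are as follows.
\begin{itemize}
 \item Two actions $a_+$ and $a_-$ give no feedback. The first loses when $w=-1$, and the second when $w=+1$.
 \item An action $e$ loses when $i=o$, and reveals $(i,\xi)$.
 \item For each nonterminal state $r$, an action $c_r$ loses when $i\in\{o,r'\}$. Its feedback is $w$ if $i=r$, is $\xi$ if $i=r''$, and is $0$ otherwise.
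\end{itemize}
We show that $\Delta(T,0)\asymp T^{2/(2+\tau)}$, which identifies the exponent by Theorem~\ref{thm:key}(b).

\emph{Lower bound.} Let $\delta=T^{2/(2+\tau)}$ and $z_i=T\delta^{-h_i/2}\in[\delta,T]$. For each sign $w$, take the scenario that puts mass $z_i/2$ on $(i,w,\xi)$ for all $i$ and $\xi$. These two scenarios form a family with $\Lambda=0$ and mass $\lesssim T$. The actions $a_+$, $a_-$ and $e$ have $G\ge\delta$ and $H=0$. For $c_r$, we have $G\ge z_{r'}\ge\delta$, while~\eqref{eq:hell} and~\eqref{eq:chain} give $H\le4z_r^2/z_{r''}=4z_{r'}/\delta$. So the family is $(\delta/5)$-hard.

\emph{Upper bound.} Let $X$ be $\delta$-hard with $\delta>64$, $\Lambda(X)=0$ and $|X|\le T$. Let $z_i$ be the largest mass that a scenario puts on state $i$, so that $z_o=G_e\ge\delta$. If some scenario put no mass on $o$, we would have $H_e\ge z_o=G_e$, which is impossible. So in each scenario, the action with zero loss is $a_+$ or $a_-$, and all outcomes have the same sign. Both signs occur in $X$, since $G_{a_+}$ and $G_{a_-}$ are positive.

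Fix a nonterminal state $r$ with $z_r>0$. Take a scenario that attains $z_r$, let $w$ be its sign, and take a second scenario of the opposite sign. The indicator of the outcomes with state $r$ and sign $w$ is the difference of two signals: the feedback $w$ of $c_r$, and the feedback $(r'',w)$ of $e$. Hence one of these two signals has $D_{\bs}\ge z_r/2$. Both have $V_{\bs}\le z_r+z_{r''}$, and both actions have $G\le z_o+z_{r'}$. By~\eqref{eq:hell},
\[
 \frac{\delta}{64}\,z_r^2\le(z_o\vee z_{r'})(z_r\vee z_{r''}),
\]
and this also holds if $z_r=0$. Define $f_i\in[0,\infty]$ by $z_i=T(\delta/64)^{-f_i/2}$. Then
\[
 f_r\ge1+\tfrac12(f_o\wedge f_{r'})+\tfrac12(f_r\wedge f_{r''})\qquad\text{for all nonterminal }r.
\]
Let $\kappa$ be the largest number in $[0,1]$ with $f\ge\kappa h$. Since $h_o\ge h_{r'}$ and $h_r\ge h_{r''}$, the last display gives $f_r\ge1+\kappa(h_r-1)$. If $\kappa<1$, this exceeds $\kappa h_r$ for every nonterminal $r$, contradicting the choice of $\kappa$. So $f_o\ge\tau$, and $\delta\le z_o\le T(\delta/64)^{-\tau/2}$. Therefore $\delta\le64\,T^{2/(2+\tau)}$.
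\end{proof}

\begin{lemma}
All depths are rational. The depths in $[0,2]$ are $2$ and $2-2^{1-j}$, $j\ge0$. Every rational number $\tau\ge3$ is a depth.
\end{lemma}
\begin{proof}
The system~\eqref{eq:chain} has rational coefficients and a unique solution, which is therefore rational.

Every nonterminal state has $h\ge1$. So if $0<h_r<2$, then one successor of $r$ is terminal, and the other one, say $r'$, satisfies $2-h_{r'}=2(2-h_r)$. Repeating this step must lead to a terminal state, and thus $2-h_r=2^{1-j}$ for some $j$. Conversely, this depth is attained by a path of $j$ nonterminal states that ends in a terminal state, where each toss either terminates or advances. Depth $2$ is attained by a state that either terminates or stays.

Finally, write $\tau=p+2+\beta$ with an integer $p\ge1$ and a rational $\beta\in[0,1)$. Start with a terminal state and a state with $h=1$. Add one state for each point $x$ in the finite orbit of $\beta$ under $x\mapsto2x\bmod1$. The successors of $x$ are the state $2x\bmod1$ and the one of the first two states that has $h=\lfloor2x\rfloor$. Then $h_x=2+x<3$ solves~\eqref{eq:chain}. Adding a deterministic path of $p$ steps that leads to $\beta$ gives depth $\tau$.
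\end{proof}

\begin{lemma}
Each function in~\eqref{eq:nine} occurs in a game with $\alpha=0$.
\end{lemma}
\begin{proof}
A game with one action has $\rho=0$. For the other functions, take two idle outcomes $\xi\in\{-1,1\}$ and four active outcomes $(w_1,w_2)\in\{-1,1\}^2$. Two actions $a_\pm$ lose $0$ on idle outcomes and $\frac12\pm\frac18(w_1+w_2)$ on active ones. Their feedback is $\xi$ on idle outcomes and $0$ on active ones.

For each $i\in\{1,2\}$, add any collection of \emph{tests}, which are actions with feedback $w_i$ on active outcomes. The loss vector of a test is $\bl_{a_+}$, the indicator of the active outcomes, or $\one$, which makes it tied, cheap or expensive. Its feedback on idle outcomes is either $0$ or $\xi$, which makes its signals $\pm1$ rare or common. Call the price of these two signals the price of the test.

Up to duplicates, $a_+$ and $a_-$ are the only neighbors. Viewing $w_1,w_2$ and $\xi$ as vectors that vanish where they are undefined, we have $\bl_{a_+}-\bl_{a_-}=(w_1+w_2)/4$. An estimating set must contain, for each $i$, a signal $\pm1$ of a test for $w_i$, because no other signal depends on $w_i$. Conversely, the two signals $\pm1$ of a test differ by $w_i$ if they are rare, and by $w_i+\xi$ if they are common. In the second case, $\xi$ is obtained from $a_+$ at price $\sqrt T$, which after capping at $L$ is at most the price of the test. Hence
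\[
 \rho=L\wedge\max_{i}\ \min\{\text{price of a test for }w_i\},
\]
with $\min\emptyset=\infty$. Suitable choices of tests give all eight nonzero functions. Finally, a scenario with $\ell^*=0$ contains only idle outcomes. So $G_{a_+}=0$ whenever $\Lambda=0$, and thus $\alpha=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
In the game of a feedback graph, any two actions $a,b$ are neighbors, and all other actions are expensive for them. The vector $\bl_a$ is a sum of rare signals of any in-neighbor of $a$, so $\rho\le L\wedge(LT)^{1/3}$. If neither $a$ nor $b$ observes $a$, then every estimating set contains a signal of an expensive action. This gives equality.

Let $X$ be $\delta$-hard with $\delta>1$, $\Lambda(X)=0$ and $|X|\le T$. Call an action \emph{perfect} if it has zero loss in some scenario. Since every $G_c$ is positive, there are two distinct perfect actions $a$ and $b$. If $c$ is perfect and $c'\to c$ is an edge, then $H_{c'}\ge G_c$, and so $G_{c'}\ge\delta G_c$. It follows that $a$ and $b$ are loopless and are not joined in both directions. As $a$ has an in-neighbor, $T\ge\delta G_a\ge\delta^2$. If there is an edge between them, say $a\to b$, then $T\ge\delta G_a\ge\delta^2G_b\ge\delta^3$. This proves the upper bounds on $\alpha$.

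Conversely, let $a$ and $b$ be loopless, with no edge $b\to a$. Take two scenarios of mass $T$ in which all other actions always lose. In the first, $a$ never loses and $b$ loses on mass $\delta$. In the second, $b$ never loses and $a$ loses on mass $z$. Then $G_b=\delta$, $G_a=z$, and $G_c=T$ for all other $c$. Moreover, $H_c\le2\delta\,\II{c\to b}+2z\,\II{c\to a}$ for every $c$. If there is no edge $a\to b$, take $z=\delta=T^{1/2}$. Otherwise, take $\delta=T^{1/3}$ and $z=\delta^2$. In both cases, the family is $(\delta/5)$-hard.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Allamigeon et al.(2018)]{AGS18} X.~Allamigeon, S.~Gaubert and M.~Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. \emph{Journal of Symbolic Computation}, 2018.
\bibitem[Allen-Zhu et al.(2018)]{ABL18} Z.~Allen-Zhu, S.~Bubeck and Y.~Li. Make the minority great again: First-order regret bound for contextual bandits. \emph{ICML}, 2018.
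\bibitem[Allenberg et al.(2006)]{AAGO06} C.~Allenberg, P.~Auer, L.~Gy\"orfi and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. \emph{ALT}, 2006.
\bibitem[Alon et al.(2015)]{ACDK15} N.~Alon, N.~Cesa-Bianchi, O.~Dekel and T.~Koren. Online learning with feedback graphs: Beyond bandits. \emph{COLT}, 2015.
\bibitem[Bart\'ok et al.(2014)]{BFPRS14} G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin and C.~Szepesv\'ari. Partial monitoring: Classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 2014.
\bibitem[Bubeck and Sellke(2020)]{BS20} S.~Bubeck and M.~Sellke. First-order Bayesian regret analysis of Thompson sampling. \emph{ALT}, 2020.
\bibitem[Bubeck et al.(2015)]{BDKP15} S.~Bubeck, O.~Dekel, T.~Koren and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem[Cesa-Bianchi et al.(2005)]{CLS05} N.~Cesa-Bianchi, G.~Lugosi and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 2005.
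\bibitem[Donoho and Liu(1991)]{DL91} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 1991.
\bibitem[Foster and Krishnamurthy(2021)]{FK21} D.~J. Foster and A.~Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. \emph{NeurIPS}, 2021.
\bibitem[Foster et al.(2022)]{FRSS22} D.~J. Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[Gerchinovitz and Lattimore(2016)]{GL16} S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. \emph{NIPS}, 2016.
\bibitem[Helmbold et al.(2000)]{HLL00} D.~P. Helmbold, N.~Littlestone and P.~M. Long. Apple tasting. \emph{Information and Computation}, 2000.
\bibitem[Ito et al.(2020)]{IHSY20} S.~Ito, S.~Hirahara, T.~Soma and Y.~Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. \emph{NeurIPS}, 2020.
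\bibitem[Lattimore(2022)]{Lat22} T.~Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. \emph{COLT}, 2022.
\bibitem[Lattimore and Gy\"orgy(2021)]{LG21} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem[Lattimore and Szepesv\'ari(2019a)]{LS19a} T.~Lattimore and C.~Szepesv\'ari. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. \emph{ALT}, 2019.
\bibitem[Lattimore and Szepesv\'ari(2019b)]{LS19b} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019.
\bibitem[Lee et al.(2020)]{LLZ20} C.-W. Lee, H.~Luo and M.~Zhang. A closer look at small-loss bounds for bandits with graph feedback. \emph{COLT}, 2020.
\bibitem[Lykouris et al.(2018)]{LST18} T.~Lykouris, K.~Sridharan and \'E.~Tardos. Small-loss bounds for online learning with partial information. \emph{COLT}, 2018.
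\bibitem[Neu(2015)]{Neu15} G.~Neu. First-order regret bounds for combinatorial semi-bandits. \emph{COLT}, 2015.
\bibitem[Piccolboni and Schindelhauer(2001)]{PS01} A.~Piccolboni and C.~Schindelhauer. Discrete prediction games with arbitrary feedback and loss. \emph{COLT}, 2001.
\bibitem[Raman et al.(2024)]{RSRT24} V.~Raman, U.~Subedi, A.~Raman and A.~Tewari. Apple tasting: Combinatorial dimensions and minimax rates. \emph{COLT}, 2024.
\bibitem[Russo and Van Roy(2014)]{RVR14} D.~Russo and B.~Van Roy. Learning to optimize via information-directed sampling. \emph{NIPS}, 2014.
\bibitem[Rustichini(1999)]{Rus99} A.~Rustichini. Minimizing regret: The general case. \emph{Games and Economic Behavior}, 1999.
\bibitem[Wei and Luo(2018)]{WL18} C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem[Zhang(2026)]{Zha26} M.~Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
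\bibitem[Zhang et al.(2026)]{ZZLM26} M.~Zhang, Y.~Zhang, H.~Luo and P.~Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
\end{thebibliography}

\end{document}
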